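# A DIMENSION-FREE RATE $O((n^{-1}\log n)^{1/3})$ IN THE EMPIRICAL BAYES ESTIMATION OF MOMENTS: CASE OF REPEATED OBSERVATIONS FROM DISTRIBUTIONS RETRACTED TO A VC CLASS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $F$ be a known probability on a space $\mathcal X$, and let $\{A_\theta:\theta\in\Omega\}$ be a known class of sets. The retraction of $F$ to $A_\theta$ is $P_\theta=F(\cdot\mid A_\theta)$. We write $P(h)$ for $\int h\,dP$ and $P^r$ for a product measure.

In our empirical Bayes (EB) problem, $\theta_1,\dots,\theta_{n+1}$ are iid with an unknown prior $G$. The $i$-th component problem yields $k$ observations, $X_i\sim P_{\theta_i}^k$, with $k$ fixed. Under squared error loss we estimate the value at $\theta_{n+1}$ of a *moment*

$$\tau(\theta)=P_\theta^j(h),\qquad h:\mathcal X^j\to[-1,1].\tag{1.1}$$

Probabilities of events are moments, and so, after scaling, are means and covariances of bounded variables. The regret of an estimate $t_n$ is $R(t_n,G)-R$, where $R$ is the Bayes envelope based on all $k$ current observations. A *bootstrap* estimate is one which is Bayes versus an estimate of $G$.

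Fox (1970, 1978) treated uniform distributions on intervals. Nogami (1983) retracted a density to $[\theta,\theta+1)$, inverted the marginal density by a telescopic series, and obtained the rate $O((n^{-1}\log n)^{1/2})$ for bootstrap estimates, with $k=1$ and under conditions on $G$. See Nogami (1988) for $U(0,\theta)$. These arguments rest on explicit one-dimensional inversion formulas. For normal and Poisson components, minimax regrets were studied by Polyanskiy and Wu (2021).

Without an inversion formula one can hold out an observation, following Robbins (1956), Johns (1957) and Ignatiadis et al. (2023). This aims at the envelope for $k-1$ observations instead of $R$. The work closest to ours is that of Yang, Hanneke and Carbonell (2013, 2015). They showed that a prior on a class of Vapnik–Chervonenkis (VC) dimension $d$ is determined by $d$ *labelled* points per problem, and they estimated smooth priors with exponents that tend to zero as $d$ grows. In a retracted model we see no point outside $A_\theta$, and the likelihood contains the unknown factor $1/F(A_\theta)$.

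We ask for which classes of sets the EB problem can be solved, and how fast. Suppose the class has VC dimension at most $d$ and $F(A_\theta)\ge v>0$. With no condition on $G$, we prove the following.

(a) If $k\ge d(d+2)$, a bootstrap estimate has regret $O((n^{-1}\log n)^{1/3})$, uniformly in $G$ and $h$. The dimension enters the constant but not the exponent. If the sets have equal volumes, in the sense of A iii) below, then $k\ge d$ suffices.

(b) For $d\ge3$ and $v\le1/2$, the order in (a) is exact for the least favourable family, which may depend on $n$. For $d=2$ it is exact apart from the logarithm.

(c) A polynomial rate holds as soon as $k\ge d+1$. For $k\le d$ there are families in which the minimax regret does not tend to zero.

(d) The restriction to moments matters. For the estimand $F(A_\theta)$ the worst-case minimax regret is at least of order $n^{-2/(d+2)}$, for every fixed $k$ and $v\le 1/2$.

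For example, (a) covers retractions to boxes, ellipsoids, or polytopes with a bounded number of faces, in any dimension, with no smoothness of $F$ or $G$. It does not improve the special results for unit intervals. We do not determine the best exponent for $d=1$, or for general families with $d+1\le k<d(d+2)$.

Section 2 bounds the regret of any bootstrap estimate. Section 3 contains the main step, a substitute for the telescopic series which is valid for every VC class. Section 4 proves (a), Section 5 proves (b), and Section 6 proves (c) and (d).

## 2. An Upper Bound for $R(\phi_H,G)-R$.

Let $\chi_\theta$ be the indicator of $A_\theta$, assumed jointly measurable. Put

$$w(\theta)=F(A_\theta),\qquad q=1/w,\qquad u_\theta=q(\theta)\chi_\theta .$$

A finite set is *shattered* if each of its subsets is cut out by some $A_\theta$. We assume throughout:

**A i)** No set of $d+1$ points is shattered, where $d\ge1$.

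**A ii)** $w(\theta)\ge v>0$ for all $\theta$.

The next condition is used only where stated.

**A iii)** There is a function $g$ with $|g|\le m$ and $\int_{A_\theta}g\,dF=1$ for all $\theta$.

Nogami's family with bounded $\Omega$ satisfies A iii), with $g$ proportional to the reciprocal of the parent density. So does every family with constant $w$.

The letter $c$ denotes positive constants which may change from line to line. They depend only on $d,v,k,j$, and on $m$ when A iii) is used. We shall need three known results.

**Lemma 2.1.** (Haussler (1995)) Let a class of sets in a probability space have VC dimension at most $d$, and let $0<\eta\le1$. There is a subclass of at most $c\eta^{-d}$ sets such that every member of the class differs from one of them on a set of measure at most $\eta$. Here $c$ depends only on $d$.

**Lemma 2.2.** (Vapnik and Chervonenkis (1971)) For a countable class satisfying A i) and A ii), the probability that some member contains none of $r$ independent points from $F$ is at most $ce^{-r/c}$.

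**Lemma 2.3.** (Haussler, Littlestone and Warmuth (1994)) If $V\subset\{0,1\}^r$ has VC dimension at most $d$, then at most $d|V|$ unordered pairs in $V$ differ in exactly one coordinate.

Under a prior $G$, the density of $r$ observations with respect to $F^r$ is $p_G^r(y)=\int\prod_{i\le r}u_\theta(y_i)\,dG(\theta)$. Let $K=k+j$. The Bayes estimate $\phi_G$ is given by

$$\phi_G(x)\,p_G^k(x)=\int h(z)\,p_G^K(x,z)\,dF^j(z),\tag{2.1}$$

with $\phi_G=0$ where $p_G^k=0$. For any EB estimate $t_n$,

$$R(t_n,G)-R=E\{t_n(X_{n+1})-\phi_G(X_{n+1})\}^2.\tag{2.2}$$

With $0/0=0$, define

$$\Delta_r(G,H)=\int\frac{(p_G^r-p_H^r)^2}{p_G^r+p_H^r}\,dF^r .$$

Then

$$\Delta_r\le\|p_G^r-p_H^r\|_1\le(2\Delta_r)^{1/2}.\tag{2.3}$$

Bounding regret by a distance between marginal densities is a familiar device (cf. Jiang and Zhang (2009)). Here it takes an elementary form.

**Theorem 2.1.** For any priors $G,H$ and any moment (1.1),

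$$R(\phi_H,G)-R\le16\,\Delta_K(G,H).$$

**Proof.** By (2.1),

$$(\phi_G-\phi_H)(p_G^k+p_H^k)=\int(2h-\phi_G-\phi_H)(p_G^K-p_H^K)\,dF^j .$$

The first factor of the integrand is at most 4 in absolute value. The Schwarz inequality gives

$$(\phi_G-\phi_H)^2(p_G^k+p_H^k)\le16\int\frac{(p_G^K-p_H^K)^2}{p_G^K+p_H^K}\,dF^j .$$

Integrate with respect to $F^k$ and use (2.2). ∎

## 3. Unbiased Estimates of Higher Moments.

Theorem 2.1 calls for the law of $K$ observations, whereas each problem supplies only $k$. We shall recover the former from the latter by a bounded linear operation.

Let $a_\theta$ stand for either $\chi_\theta$ or $u_\theta$, and let $y$ be a finite, possibly empty, list of variables in $\mathcal X$. A *term of degree $|S|+l$ in $a$* is an expression

$$\prod_{i\in S}a_\theta(y_i)\int b(y,z)\prod_{i=1}^l a_\theta(z_i)\,dF^l(z),\tag{3.1}$$

where the kernel $b$ is bounded, measurable and free of $\theta$. A *polynomial in $a$* is a finite sum of terms. Identities are to hold for every $\theta$ and almost every $y$. Whenever we assert that something is a polynomial, the assertion includes a bound $c$ on its degree, its number of terms and its kernels.

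We use two rules.

(P1) A product of polynomials with no factor $a_\theta(y_i)$ in common is a polynomial, and the degrees add.

(P2) If $\prod_{i=1}^Da_\theta(y_i)$ equals a polynomial of degree at most $D-1$, then so does every polynomial in $a$.

To see (P2), substitute the assumed identity for $D$ of the factors in (3.1), using the Fubini theorem. Any $z_i$ which loses its factor is integrated into the kernel. This lowers the degree, and the step can be repeated.

By Lemma 2.1, $\Omega$ has a countable subset $\Omega_0$ which is dense for the distance $\rho(\theta,\theta')=F(A_\theta\triangle A_{\theta'})$. For $y\in\mathcal X^r$, let $C(y)\subset\{0,1\}^r$ be the set of patterns $(\chi_\theta(y_i))_{i\le r}$ with $\theta\in\Omega_0$. The map $C$ is measurable and has finitely many values, so choices depending only on $C(y)$ are measurable. By density, the pattern of each fixed $\theta\in\Omega$ belongs to $C(y)$ for almost every $y$.

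The first lemma is the missing-pattern argument from the algebraic proof of Sauer's lemma (Smolensky (1997); see Moran and Rashtchian (2015) for its history). A form of it also underlies Yang, Hanneke and Carbonell (2013).

**Lemma 3.1.** There are measurable $\epsilon_i:\mathcal X^{d+1}\to\{0,1\}$ such that

$$\prod_{i=1}^{d+1}\{\chi_\theta(y_i)-\epsilon_i(y)\}=0.\tag{3.2}$$

Hence every polynomial in $\chi$ equals one of degree at most $d$.

**Proof.** By A i), some pattern is missing from $C(y)$. Let it be $(1-\epsilon_i(y))_i$. The product in (3.2) is nonzero only for this pattern. Expand (3.2) and apply (P2). ∎

Repeated use of (3.2) gives exponentially large bounds on the coefficients. We need a polynomial bound.

**Lemma 3.2.** Let $C\subset\{0,1\}^r$ have VC dimension at most $d$, and write $\xi_S=\prod_{i\in S}\xi_i$. Every $\varphi:C\to[-1,1]$ has a representation

$$\varphi(\xi)=\sum_{|S|\le d}\alpha_S\,\xi_S\quad(\xi\in C),\qquad \sum_S|\alpha_S|\le c\,r^{2d}.$$

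**Proof.** By the Hahn–Banach theorem it suffices to show, for every signed measure $\mu$ on $C$, that

$$\|\mu\|_1\le c\,r^{2d}\max_{|S|\le d}|\mu(\xi_S)|.\tag{3.3}$$

Let $\mu_I$ be the marginal on a set $I$ of coordinates, and put $Z_i=\max_{|I|=i}\|\mu_I\|_1$. The missing-pattern argument gives $Z_i\le c\max_{|S|\le d}|\mu(\xi_S)|$ for $i\le2d$.

Call a pair of patterns in the projection of $C$ on $I$ an edge if they differ in one coordinate. Deleting a coordinate merges the ends of each edge in that direction. Merging masses $x$ and $x'$ lowers the norm by at most $2\min(|x|,|x'|)$. Therefore

$$\sum_{l\in I}\big(\|\mu_I\|_1-\|\mu_{I\setminus l}\|_1\big)\le2\sum_{\text{edges }\xi\xi'}\min(|\mu_I(\xi)|,|\mu_I(\xi')|)\le2d\,\|\mu_I\|_1 .$$

For the last inequality, apply Lemma 2.3 to $\{|\mu_I|>t\}$ and integrate over $t>0$.

It follows that $(i-2d)Z_i\le iZ_{i-1}$. Hence $Z_r\le\binom r{2d}Z_{2d}$ for $r>2d$, which proves (3.3). ∎

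**Lemma 3.3.** The normalizing factor $q(\theta)$ is a polynomial of degree at most $d$ in $\chi$, with no variables $y$.

**Proof.** We have $q=1+\sum_{r\ge1}(1-w)^r$, and $(1-w)^r$ is the $F^r$-probability that the pattern of $\theta$ is zero. Represent the indicator of the zero pattern on $C(y)$ by Lemma 3.2, with coefficients $\alpha_S(y)$. Take all coefficients to be zero when $0\notin C(y)$. Integration gives

$$(1-w)^r=\sum_{|S|\le d}\int\beta_{r,S}(y_S)\prod_{i\in S}\chi_\theta(y_i)\,dF^{|S|}(y_S),$$

where $\beta_{r,S}$ is the integral of $\alpha_S$ over the coordinates outside $S$.

If $0\in C(y)$, then $0\in C(y_{S^c})$. Thus Lemma 2.2 gives $|\beta_{r,S}|\le c\,r^{2d}e^{-(r-d)/c}$. There are at most $(r+1)^d$ sets $S$. The kernels of each degree can therefore be summed over $r$ and $S$, and the sums are bounded by $c$. ∎

The data estimate polynomials in $u$, not in $\chi$. Rewriting (3.2) in terms of $u$ introduces powers of $q$, and Theorem 6.3 will show that the normalizing factor can be hard to estimate. We therefore eliminate it. The method is the classical one of symmetrizing over the conjugates of an algebraic quantity.

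**Lemma 3.4.** Every polynomial in $u$ equals one of degree at most $d(d+2)$.

**Proof.** Let $s=d+1$. Substituting $\chi=u/q$ in Lemma 3.3 gives $q=\sum_{l=0}^dq^{-l}B_l$, where $B_l$ is a term of degree $l$ in $u$ with no variables $y$. Thus $q$ is one of the complex roots $\zeta_1,\dots,\zeta_s$, counted with multiplicity, of

$$\zeta^s-B_0\zeta^{s-1}-B_1\zeta^{s-2}-\dots-B_d .$$

The $i$-th elementary symmetric function of the roots is $\pm B_{i-1}$, whose degree in $u$ is only $i-1$. The fundamental theorem on symmetric polynomials and (P1) now give:

(S) A homogeneous symmetric polynomial of degree $e\ge1$ in $\zeta_1,\dots,\zeta_s$ is a polynomial of degree at most $e-1$ in $u$, with no variables $y$.

Take $y\in\mathcal X^{s^2}$ and split its indices into blocks $I_1,\dots,I_s$ of size $s$. Choose the $\epsilon_i$ of Lemma 3.1 separately on each block, and put

$$Q_l(\zeta)=\prod_{i\in I_l}\{u_\theta(y_i)-\epsilon_i\zeta\}.$$

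By (3.2), $Q_l(q)=0$ for every $l$. Since $q$ is among the roots, summing over all permutations $\pi$ of $1,\dots,s$ gives

$$0=\frac1{s!}\sum_\pi\prod_{l=1}^sQ_l(\zeta_{\pi(l)})=\sum_{S\subset\{1,\dots,s^2\}}\ \prod_{i\in S}u_\theta(y_i)\prod_{i\notin S}(-\epsilon_i)\;W_S,\tag{3.4}$$

where

$$W_S=\frac1{s!}\sum_\pi\prod_{l=1}^s\zeta_{\pi(l)}^{|I_l\setminus S|}.$$

The summand for the full index set is $\prod_iu_\theta(y_i)$. For every other $S$, $W_S$ is symmetric and homogeneous of degree $s^2-|S|\ge1$. By (S), that summand has degree at most $|S|+(s^2-|S|-1)=s^2-1$ in $u$. Apply (P2) with $D=s^2$, and note that $s^2-1=d(d+2)$. ∎

**Theorem 3.1.** Assume A i) and A ii). Suppose either that $k\ge d(d+2)$, or that A iii) holds and $k\ge d$. Then for $r=K$ there is a linear map $T$, from bounded functions on $\mathcal X^r$ to bounded functions on $\mathcal X^k$, such that for all $\theta$ and $\psi$,

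$$P_\theta^k(T\psi)=P_\theta^r(\psi),\qquad\|T\psi\|_\infty\le c\|\psi\|_\infty,\qquad P_\theta^k((T\psi)^2)\le c\,F^r(\psi^2).\tag{3.5}$$

**Proof.** We first show that $\prod_{i\le K}u_\theta(y_i)$ is a polynomial of degree at most $k$ in $u$. In the first case this is Lemma 3.4.

In the second case write the product as $q^d\{q^{K-d}\prod_i\chi_\theta(y_i)\}$. By Lemmas 3.3 and 3.1, the expression in braces has degree at most $d$ in $\chi$. A term of degree $l\le d$ in $\chi$, multiplied by $q^d$, equals the corresponding term in $u$ multiplied by $q^{d-l}$. By A iii), $q=\int gu_\theta\,dF$ has degree one in $u$. The total degree is therefore at most $d\le k$.

For each term (3.1) in this representation, integrate $\psi(y)b(y,z)$ over $y_{S^c}$, and evaluate the result at $(y_S,z)=(x_1,\dots,x_{|S|+l})$. Let $T\psi(x)$ be the sum of these functions.

The first assertion of (3.5) follows from the Fubini theorem, and the second from $|b|\le c$. The third follows from Jensen's inequality and $P_\theta^k\le v^{-k}F^k$. ∎

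For $r\le k$, (3.5) holds with no condition on $k$, by taking $T\psi(x)=\psi(x_1,\dots,x_r)$.

## 4. A Rate $O((n^{-1}\log n)^{1/3})$ for $R(\hat\phi_n,G)-R$.

Fix $r\le K$ and a map $T$ satisfying (3.5). In this section we write $p_H$ for $p_H^r$ and $p_\theta$ for the density of $P_\theta^r$. Integrals are with respect to $F^r$. Let

$$\delta=(n^{-1}\log n)^{1/3},\qquad n\ge2 .$$

By Lemma 2.1 there is a set $\Omega_n$ of $N\le cn^d$ parameters such that every $\theta$ is within $\rho$-distance $1/n$ of $\Omega_n$. Let $H_1$ be uniform on $\Omega_n$. For $i=1,\dots,n$ and $\theta\in\Omega_n$, define

$$Y_i(\theta)=T\Big(\frac{p_\theta}{p_{H_i}+\delta}\Big)(X_i),\qquad H_{i+1}\{\theta\}\propto H_i\{\theta\}\exp\{\delta^2Y_i(\theta)\}.$$

Our estimate of $G$ and our bootstrap estimate are

$$\hat G_n=\frac1n\sum_{i=1}^nH_i,\qquad\hat\phi_n=\phi_{\hat G_n}.\tag{4.1}$$

The estimate $\hat G_n$ does not depend on $h$. The recursion is averaged exponential weighting, as in Juditsky et al. (2005), and (4.2) below is a standard inequality for it (cf. Cesa-Bianchi and Lugosi (2006)). The map $T$ lets us run it on a sample size which is never observed.

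**Lemma 4.1.** For every $G$, $E\,\Delta_r(G,\hat G_n)\le c\delta$.

**Proof.** By (3.5), $|Y_i|\le c/\delta$. Since $\Delta_r\le2$, we may assume that $n$ is so large that $\delta^2|Y_i|\le1$. Let $G^*$ be obtained by moving each $\theta$ to a nearest point of $\Omega_n$. Since $\|u_\theta-u_{\theta'}\|_1\le2\rho(\theta,\theta')/v$, we have $\|p_G-p_{G^*}\|_1\le c/n$.

The product of the normalizing constants in the recursion is

$$\prod_{i=1}^nH_i(e^{\delta^2Y_i})=\frac1N\sum_{\theta\in\Omega_n}e^{\delta^2\sum_iY_i(\theta)}\ge\frac1N\,e^{\delta^2\sum_iG^*(Y_i)} .$$

Take logarithms and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives

$$\sum_i\{G^*(Y_i)-H_i(Y_i)\}\le\delta^{-2}\log N+\delta^2\sum_iH_i(Y_i^2).\tag{4.2}$$

Let $E_i$ denote expectation given $X_1,\dots,X_{i-1}$, and abbreviate $H_i$ to $H$. By (3.5) and $p_\theta\le v^{-r}$,

$$E_iH(Y_i^2)\le c\int\frac{p_H}{(p_H+\delta)^2}\le\frac c\delta .\tag{4.3}$$

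Put $f=p_G-p_H$ and $D(H)=\int f^2/(p_H+\delta)$. Since $\int f=0$ and $\delta|f|\le(f^2+\delta^2)/2$,

$$\int\frac{p_Gf}{p_H+\delta}=D(H)-\delta\int\frac f{p_H+\delta}\ge\frac{D(H)-\delta}2 .$$

By the unbiasedness in (3.5), therefore,

$$E_i\{G^*(Y_i)-H(Y_i)\}=\int\frac{p_G(p_{G^*}-p_H)}{p_H+\delta}\ge\frac{D(H)-\delta}2-\frac c{n\delta}.\tag{4.4}$$

The function $D$ is convex in $H$. Hence (4.2)–(4.4) give

$$E\,D(\hat G_n)\le c\Big(\delta+\frac1{n\delta}+\frac{\log N}{n\delta^2}\Big)\le c\delta .$$

Finally, $\Delta_r(G,H)\le2D(H)+\delta$ for every $H$. Indeed, where $p_G+p_H<\delta$ the integrand of $\Delta_r$ is at most $\delta$, and elsewhere $p_H+\delta\le2(p_G+p_H)$. ∎

Taking $r=K$ and combining Theorems 2.1 and 3.1 with Lemma 4.1, we obtain the main result.

**Theorem 4.1.** Assume A i) and A ii). Suppose either that $k\ge d(d+2)$, or that A iii) holds and $k\ge d$. Then for every prior $G$, every moment (1.1) and every $n\ge2$,

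$$R(\hat\phi_n,G)-R\le c\,(n^{-1}\log n)^{1/3}.$$

The constant depends only on $d,v,k,j$, and on $m$ in the second case.

## 5. A Lower Bound of the Same Order.

We construct many priors which give one rare type of sample the same probabilities but call for different estimates on it. The information which distinguishes them is masked by a few large sets.

Let $k\ge2$, and let $\mathbb F$ be a field with $L$ elements, where $L$ is a large power of 2. Let $J$ be either $1$ or $\lfloor(\log_2L)/4\rfloor$. Fix $\Lambda\subset\mathbb F$ with $J$ elements, and regard $B=\Lambda\times\mathbb F$ as $J$ columns of $L$ points.

The *lines* are the sets $\ell=\{(t,\alpha+\beta t):t\in\Lambda\}$, indexed by $(\alpha,\beta)\in\mathbb F^2$. Each point lies on $L$ lines, and two points in different columns lie on exactly one. Let $\operatorname{Ave}_y$ denote the average over the lines through $y$. Call $\sigma\in\{-1,1\}^B$ *balanced* if its sum on each column is zero.

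**Lemma 5.1.** For large $L$ there is a set $\Sigma$ of at least $e^{JL/10}$ balanced vectors, any two differing in at least $JL/4$ places, with the following property. For each $\sigma\in\Sigma$ there are weights $\omega_\pm(\ell)\ge0$ such that

$$\operatorname{Ave}_y\omega_\pm=1\pm\sigma_y/2\qquad(y\in B).\tag{5.1}$$

**Proof.** Put

$$\pi_\pm(\ell)=\prod_{y\in\ell}(1\pm\sigma_y),\qquad r_\pm(y)=\operatorname{Ave}_y\pi_\pm-(1\pm\sigma_y).$$

Call $\sigma$ good if it is balanced and $|r_\pm(y)|\le1/(2J)$ for all $y$ and both signs.

For good $\sigma$, the function $r_\pm$ has the same average $\bar r_\pm$ on every column, namely the average of $\pi_\pm-1$ over all lines. Define

$$\omega_\pm(\ell)=\tfrac12\Big\{1+\pi_\pm(\ell)-\sum_{y\in\ell}r_\pm(y)+(J-1)\bar r_\pm\Big\}.$$

These weights are nonnegative. They satisfy (5.1), because a random line through $y$ meets each other column in a uniformly distributed point.

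Now let the $\sigma_y$ be independent fair signs. The lines through $y$ are disjoint apart from $y$. Thus the $L$ products $\prod_{y'\in\ell\setminus y}(1\pm\sigma_{y'})$ are independent, have mean one, and lie in $[0,2^{J-1}]$. Hoeffding's inequality and $4^J\le\sqrt L$ give

$$\Pr\{|r_\pm(y)|>1/(2J)\}\le2\exp\{-\sqrt L/(2J^2)\}.$$

The probability that $\sigma$ is balanced is at least $(L+1)^{-J}$. A union bound shows that, for large $L$, at least a fraction $\frac12(L+1)^{-J}$ of all vectors are good.

A Hamming ball of radius $JL/4$ contains at most a fraction $e^{-JL/8}$ of all vectors. A maximal separated set of good vectors therefore has at least $\frac12(L+1)^{-J}e^{JL/8}\ge e^{JL/10}$ members. ∎

Let $\mathcal X$ consist of $B$, a set $\mathcal E=\{e_1,\dots,e_{k-1}\}$, and two points $*_+$ and $*_-$. Let $\lambda$ give mass $1/(JL)$ to each point of $B$, mass $2-1/L$ to each $e_i$, and mass one to each of $*_\pm$. Let $F$ be $\lambda$ normalized. The sets of the family are

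$$A_{\ell,\pm}=\ell\cup\mathcal E\cup\{*_\pm\},\qquad A_i=\mathcal X\setminus\{e_i\}\quad(1\le i<k).$$

**Lemma 5.2.** This family satisfies A ii) with $v=1/2$ and A iii) with $m=2$. It satisfies A i) with $d=3$, and with $d=2$ if $J=1$.

**Proof.** Every member has $\lambda$-measure $V=3+(k-2)(2-1/L)$, and $\lambda(\mathcal X)\le2V$. This gives A ii) and A iii).

The only member which omits $e_i$ contains every other point, and no member omits both $*_+$ and $*_-$. So a shattered set of three or more points avoids $\mathcal E$ and contains two points of $B$. The members containing these two points have at most three different traces outside $\mathcal E$, and only one if $J=1$. They cannot shatter two further points, nor one further point if $J=1$. ∎

For $\sigma\in\Sigma$, let $G_\sigma$ give mass $1/\{2(k-1)\}$ to each $A_i$ and mass $\omega_\pm(\ell)/(4L^2)$ to $A_{\ell,\pm}$. By (5.1) and balance, the sets $A_{\ell,+}$ have total mass $1/4$, as do the sets $A_{\ell,-}$. Moreover, for each sign,

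$$G_\sigma\{A_{\ell,\pm}:y\in\ell\}=\frac{1\pm\sigma_y/2}{4L}.\tag{5.2}$$

**Lemma 5.3.** The Kullback–Leibler divergence between the laws of $X_1$ under any two of these priors is at most $2^kk/L^2$.

**Proof.** The probability of $x\in\mathcal X^k$ is $V^{-k}\lambda^k\{x\}M_\sigma(x)$, where $M_\sigma(x)$ is the prior mass of the sets containing all coordinates of $x$.

If $x$ has no coordinate in $B$, then $M_\sigma(x)$ is free of $\sigma$. If $x$ consists of all of $\mathcal E$ and one point of $B$, then $M_\sigma(x)=1/(2L)$, again free of $\sigma$.

In the remaining case, $x$ has a coordinate in $B$ and omits some $e_i$. Then $M_\sigma(x)\ge1/(2k)$ because of $A_i$, while $|M_\sigma(x)-M_{\sigma'}(x)|\le1/(2L)$ by (5.2). The chi-square divergence, which dominates the Kullback–Leibler divergence, is thus at most $2^k\cdot2k/(2L)^2$. ∎

**Theorem 5.1.** Let $k\ge2$. For every sufficiently large $n$ there are a finite family satisfying A i)–A iii), with $d=3$, $v=1/2$ and $m=2$, and a moment with $j=1$, such that

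$$\inf_{t_n}\sup_G\{R(t_n,G)-R\}\ge c\,(n^{-1}\log n)^{1/3}.$$

With $d=2$ the same holds with the bound $cn^{-1/3}$. The constant depends only on $k$, and the infimum is over all EB estimates.

**Proof.** Let $h(*_\pm)=\pm1$, and let $h=0$ elsewhere. For $y\in B$, put $x_y=(e_1,\dots,e_{k-1},y)$. Under $G_\sigma$ this sample has probability at least $c/(JL^2)$. By (5.2), the Bayes estimate at $x_y$ is $\sigma_y/(2V)$.

Put $\hat\sigma_y=2Vt_n(x_y)$, which is determined by the past data. By (2.2),

$$R(t_n,G_\sigma)-R\ge\frac c{JL^2}\,E\sum_{y\in B}(\hat\sigma_y-\sigma_y)^2.\tag{5.3}$$

Take $L$ to be the least power of 2 with $JL^3\ge40\cdot2^kkn$. By Lemma 5.3, the divergences between the laws of the past data are at most $JL/40$, whereas $\log|\Sigma|\ge JL/10$.

Fano's inequality shows that, for some $\sigma$, the member of $\Sigma$ nearest to $\hat\sigma$ differs from $\sigma$ with probability at least $1/2$. On that event the sum in (5.3) is at least $JL/4$. Hence the regret is at least $c/L$.

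For $J=\lfloor(\log_2L)/4\rfloor$, $L$ has order $(n/\log n)^{1/3}$. For $J=1$, it has order $n^{1/3}$. ∎

## 6. Rates for Fewer Observations and for the Estimand $F(A_\theta)$.

We first find the least $k$ for which the problem is always solvable.

**Lemma 6.1.** Let $s=d+1\le k$ and $\gamma=\{1+d(2^s+1)\}^{-1}$. For any priors $G$ and $H$,

$$\|p_G^K-p_H^K\|_1\le c\,\|p_G^s-p_H^s\|_1^\gamma .$$

**Proof.** Let $d\nu=q^s\,d(G-H)$ and $M_l(y)=\int\prod_{i\le l}\chi_\theta(y_i)\,d\nu(\theta)$. Then $\varepsilon=\|M_s\|_1$ is the norm on the right side. We may assume $\varepsilon\le1$.

The dual class of sets $\{\theta:x\in A_\theta\}$, $x\in\mathcal X$, has VC dimension less than $2^s$ (Assouad (1983)). Apply Lemma 2.1 to it with the probability $(G+H)/2$. For $0<\eta\le1$ this splits $\mathcal X$ into $N\le c\eta^{-2^s}$ measurable parts, such that $|\nu|\{\theta:\chi_\theta(x)\ne\chi_\theta(x')\}\le c\eta$ whenever $x$ and $x'$ lie in the same part.

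Let $1\le l\le s$. If $z_1,\dots,z_{s-l}$ lie in the part containing $y_1$, then $|M_l(y)-M_s(y,z)|\le c\eta$. The parts of $F$-measure less than $\eta/N$ have total measure at most $\eta$. Averaging over $z$ on the other parts gives

$$\|M_l\|_1\le c\eta+(N/\eta)^d\varepsilon .$$

Taking $\eta=\varepsilon^\gamma$, or letting $\eta\to0$ if $\varepsilon=0$, we get $\|M_l\|_1\le c\varepsilon^\gamma$.

Now

$$p_G^K(y)-p_H^K(y)=\int w\,\Big\{q^{K-s+1}\prod_{i\le K}\chi_\theta(y_i)\Big\}\,d\nu .$$

By Lemmas 3.3 and 3.1, the expression in braces has degree at most $d$ in $\chi$. Since $w=\int\chi_\theta\,dF$, the integrand is a sum of terms of degrees between $1$ and $s$. The norm of the left side is therefore at most $c\max_{1\le l\le s}\|M_l\|_1$. ∎

**Theorem 6.1.** Assume A i), A ii) and $k\ge d+1$. For every prior and every moment (1.1), the estimate (4.1) constructed with $r=d+1$ has regret at most $c(n^{-1}\log n)^{\gamma/6}$.

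**Proof.** Lemma 4.1 and (2.3) give $E\|p_G^{d+1}-p_{\hat G_n}^{d+1}\|_1\le c(n^{-1}\log n)^{1/6}$. Apply Theorem 2.1, (2.3), Lemma 6.1 and Jensen's inequality. ∎

The next result shows that neither $k\ge d+1$ in Theorem 6.1 nor $k\ge d$ in the second case of Theorem 4.1 can be weakened.

**Theorem 6.2.** For every $k\ge1$ there are a finite family of VC dimension $k$, with $v=1/(k+1)$, and a moment with $j=1$, for which the minimax regret is bounded away from zero as $n\to\infty$. There is also such a family of VC dimension $k+1$ with $w\equiv1/2$.

**Proof.** By (2.2) it suffices to find two priors with the same law of $X_1$ and different Bayes estimates at a sample of positive probability.

For the first family, take all nonempty subsets of $\{1,\dots,k+1\}$, with $F$ uniform. Let the two priors be proportional to $w^k$ on the sets of even size and of odd size, respectively. A nonempty set of at most $k$ points has equally many even and odd supersets. Hence the two densities of $X_1$ are proportional, and so equal. Given the sample $(1,\dots,k)$, the set is $\{1,\dots,k\}$ under one prior and the whole space under the other. The Bayes estimates of $P_\theta\{k+1\}$ therefore differ.

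For the second family, let $F$ be uniform on $\{1,\dots,k+1\}\times\{0,1\}$. Let $A_\theta$ be the graph of $\theta\in\{0,1\}^{k+1}$. Take the uniform priors on even and on odd $\sum_i\theta_i$. Any $k$ coordinates of $\theta$ are uniform under both, so the laws of $X_1$ agree. A sample which reveals the first $k$ coordinates determines the last, with opposite values under the two priors. The Bayes estimates of $P_\theta\{(k+1,1)\}$ therefore differ. ∎

A class of infinite VC dimension shatters $2k+2$ points for every $k$, and so contains the second family for a suitable $F$. Thus a class admits a fixed $k$ which solves the problem for every parent $F$, and all priors on $\{\theta:F(A_\theta)\ge1/2\}$, if and only if its VC dimension is finite.

Finally, the dimension-free exponent does not extend from moments to the mass of the retained set.

**Theorem 6.3.** Let $d,k,n\ge1$. There is a finite family satisfying A i), and A ii) with $v=1/2$, for which the minimax regret in estimating $w(\theta)=F(A_\theta)$ is at least $cn^{-2/(d+2)}$.

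**Proof.** Let $L\ge2$ be the least power of 2 with $L^{d+2}\ge n$. Let $F$ be uniform on $\mathcal X=\mathbb F^d$, where $|\mathbb F|=L$. The family consists of $\mathcal X$ and the complements of the affine hyperplanes. Among $d+1$ points, either no hyperplane contains them all, or one lies in the affine hull of the others. So A i) holds.

Let $G_0$ be concentrated on the set $\mathcal X$, and let $G_1$ be uniform on the other sets. For independent $\theta,\theta'$ from $G_1$, put $Z=\int u_\theta u_{\theta'}\,dF-1$.

If the hyperplanes have different directions, then $Z=0$. They have the same direction with probability $(L-1)/(L^d-1)\le L^{1-d}$. In that case $Z=1/(L-1)$ with conditional probability $1/L$, and $Z=-1/(L-1)^2$ otherwise. Hence $|Z|\le1$, $EZ=0$ and $EZ^2\le8L^{-d-2}$.

Since $p_{G_0}^k=1$, the chi-square divergence between the two laws of $X_1$ is

$$\int(p_{G_1}^k)^2\,dF^k-1=E(1+Z)^k-1\le2^kEZ^2\le c/n .$$

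The laws of all $n+1$ samples thus have Kullback–Leibler divergence $\kappa\le c$. Their overlap is at least $e^{-\kappa}/2$ (Tsybakov (2009), Lemma 2.6).

Under $G_0$ we have $w=1$, and under $G_1$ we have $w=1-1/L$. Both Bayes envelopes are zero, and every estimate has risk at least $cL^{-2}$ under one of the two priors. Since $L\le2n^{1/(d+2)}$, the theorem follows. ∎
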